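# Tight Conditional Lower Bounds for Leading a Best-Response Teammate

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent in an ad hoc team may be able to influence a teammate only through its own actions. Stone, Kaminka and Rosenschein modeled this as a repeated common-payoff game in which the teammate best-responds to the agent's last $m$ actions. They gave a dynamic program for the cheapest way to reach the best joint action within $\ell$ rounds, and asked for a faster algorithm when $m>1$. This paper determines how much improvement is possible for each fixed $m\ge2$, in games with at most $n$ actions per agent and polynomially bounded integer payoffs. Under the Min-Weight $k$-Clique Hypothesis, the best possible exponent of $n$ is $m+1$ without a deadline, and $m+1+\tau$ for deadlines $\ell\le n^\tau$, where $0<\tau\le m$. The second bound matches the original dynamic program. For $(\min,+)$ circuits over real payoffs, we prove it without any hypothesis.

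## 1 Introduction

Suppose that a robot joins a partner with which it cannot communicate. The partner watches the robot's last few moves and does whatever would have suited them best. The robot knows a better way for the two to work together, but steering the partner there takes a series of awkward intermediate moves. It must find the least costly such series, and it may have to finish by a deadline.

Stone, Kaminka and Rosenschein [15] formalized this problem for a leader, Agent A, and a teammate, Agent B. With $n$ actions per agent and a fixed memory $m$, their dynamic program spends $O(n^{m+1})$ time on each successive sequence length. They observed that it becomes impractical at small memory sizes, and named a more efficient algorithm as an important open direction.

The journal version [14] proves NP-hardness when $m$ is part of the input. That says nothing about a teammate with memory 2 or 3. It also leaves room for large savings, such as time $n^{m/2+O(1)}$ or $2^m n^{O(1)}$. Such savings are not implausible: the game is described by only $n^2$ numbers, the agents share their payoffs, and B ignores the order of the actions it remembers.

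In this paper we show that, for fixed $m\ge2$ and under the Min-Weight $k$-Clique Hypothesis, exactly one saving in the exponent is available. Without a deadline, the loop over lengths can be dropped, and the resulting time $O(n^{m+1})$ has the optimal exponent. With a deadline $\ell\le n^m$, the original $O(\ell n^{m+1})$ has the optimal exponent. Thus deadlines raise the worst-case exponent from $m+1$ to $2m+1$. Both lower bounds hold for every tie-breaking rule and every fixed rational noise rate below 1.

Section 2 sets up the problem. Section 3 proves these bounds, along with an unconditional bound for a model of dynamic programming. Section 4 treats games with small payoffs, Section 5 discusses earlier work, and Section 6 concludes.

## 2 Formalism and Example

The agents repeatedly play a game with common payoff matrix $M$. Agent A selects rows, Agent B selects columns, and each has at most $n$ actions. A *history* $h$ lists A's last $m$ actions. We write $h\cdot a$ for the result of dropping the oldest action and appending $a$. Throughout, $m$ is a constant.

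At history $h$, Agent B intends to play a column $BR(h)$ that maximizes $\sum_{a\in h}M(a,b)$, with repeated actions counted repeatedly. Ties are resolved by a fixed rule that takes $O(n)$ time, such as choosing the lowest index. With probability $\epsilon$, B plays a uniformly random column instead.

Let $EV(a,b)$ be the expected payoff when A plays $a$ and B intends $b$. The *cost* of such a round is
$$C(a,b)=\max_{a',b'}EV(a',b')-EV(a,b).$$

Since B's intentions depend only on A's actions, A can fix an infinite action sequence in advance. We call it a *plan*. Its *cost* is the sum of the costs of its rounds, and its *length* is the least number of rounds after which every round costs zero.

For a given start history, $\mathrm{OPT}$ is the least cost of a plan, and $\mathrm{OPT}_\ell$ is the least cost of a plan of length at most $\ell$. These correspond to $S^*$ and $S^*_\ell$ in [15], where the given initial joint action is also counted.

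For example, let $m=2$ and $\epsilon=0$, and start from $(a_0,a_0)$ with these costs.

| $C$ | $b_0$ | $b_1$ | $b_2$ |
|---|---|---|---|
| $a_0$ | 2 | 9 | 30 |
| $a_1$ | 3 | 1 | 9 |
| $a_2$ | 20 | 2 | 0 |

Playing $a_2$ from the outset costs $20+2$ and has length 2. The plan $a_1,a_1,a_2,a_2,\dots$ costs $3+3+2+2$ and has length 4. Agent B plays $b_2$ only after $(a_2,a_2)$, so a plan of length at most 3 must play its first $a_2$ against $b_0$. Here $\mathrm{OPT}_2=\mathrm{OPT}_3=22$, while $\mathrm{OPT}_4=\mathrm{OPT}=10$.

Our reductions start from the following problem. There are $k$ variables with values in $\{0,\dots,N-1\}$, and for each pair $i<j$ a table of weights $w_{ij}$. The task is to compute
$$F(w)=\min_{x_1,\dots,x_k}\ \sum_{i<j}w_{ij}(x_i,x_j).$$
This includes finding the least weight of a $k$-clique in an $N$-vertex graph: give non-edges and repeated vertices a prohibitive weight. The following assumption is standard [5, 12].

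**Min-Weight $k$-Clique Hypothesis.** For every $k\ge3$ and $\delta>0$ there is a $c$ such that no word-RAM algorithm computes $F(w)$ in time $O(N^{k-\delta})$ for integer weights in $[0,N^c]$.

## 3 Finding Optimal Sequences and Lower Bounds

Section 3.1 records the upper bounds. Section 3.2 makes the team simulate a machine that uses B's memory as storage. Section 3.3 programs this machine to find cliques, and Section 3.4 applies the same games to circuits.

### 3.1 Upper Bounds

**Theorem 1.** *For fixed $m$, $\mathrm{OPT}$ can be computed with $O(n^{m+1})$ arithmetic operations, and $\mathrm{OPT}_\ell$ with $O(\ell n^{m+1})$ for $\ell\ge1$.*

*Proof.* Tabulate $BR$. Form the graph on the at most $n^m$ histories with an edge of weight $C(a,BR(h))\ge0$ from $h$ to each $h\cdot a$. Let $Z$ be the set of histories that admit a plan of cost zero. It is found in linear time by repeatedly deleting vertices that have no zero-weight edge to a surviving vertex.

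Now $\mathrm{OPT}$ is the distance to $Z$, which Dijkstra's algorithm with Fibonacci heaps [7] finds in $O(n^{m+1}+n^m\log n)$ operations. For the deadline version, let $f_0$ be $0$ on $Z$ and $\infty$ elsewhere, and put
$$f_{i+1}(h)=\min_a\,\big[C(a,BR(h))+f_i(h\cdot a)\big].\tag{1}$$
Then $f_\ell$ gives $\mathrm{OPT}_\ell$. This is essentially Algorithm 1 of [15]. ∎

### 3.2 The Teammate's Memory as Storage

A *machine* has a finite set $Q$ of states, including distinct start and halting states. It has $m$ registers with values in a finite set $V$, all initially $0$, and visits them cyclically, one per step.

A *transition* $(q,v,q',v')$ is available when the state is $q$ and the visited register holds $v$. It changes them to $q'$ and $v'$ at an integer cost $\gamma(q,v,q',v')\ge2$. Several transitions, or none, may be available. A *run* is a sequence of steps from the initial configuration to the first arrival in the halting state.

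The difficulty in simulating a machine is that one matrix must serve two purposes. Its entries must lead B to announce the current state and register, and they must also deter A from every illegal move. We leave one kind of illegal move cheap, and show that it traps the team forever.

**Lemma 1.** *Let $m\ge2$, and let $U$ be an integer at least as large as every transition cost of a machine. There are a game with $n=2m|Q||V|+2$ and a start history with the following property. For every $\epsilon<1$ and every tie-breaking rule, the plans of cost at most $(1-\epsilon)U$ correspond one-to-one to the runs of cost at most $U$. The correspondence preserves length and multiplies cost by $1-\epsilon$.*

*The payoffs are nonnegative integers of size $O(nU)$, with a unique maximum. If only $\epsilon=0$ is needed, size $O(U)$ suffices.*

*Proof.* First let $\epsilon=0$. We specify the costs $C$, so that B minimizes the sum of a column's entries over the history. Put
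$$H=2m(U+m),\qquad J=(m-1)H/m.$$

Each agent has one *working* action for each triple in $\mathbb Z_{2m}\times Q\times V$, whose first coordinate is its *phase*. A working row is *halting* if its state is the halting state. The entry in row $(p',q',v')$ and column $(p,q,v)$ depends on the row's *age* $d=(p-p')\bmod 2m$.

| Age | Entry |
|---|---|
| $d=0$ | $\gamma(q,v,q',v')$ if this is a transition, otherwise $H$ |
| $d=1$ | $H$ if $q'=q$, otherwise $H+1$ |
| $1<d<m$ | $H$ |
| $d=m$ | $1$ if $v'=v$ and the row is not halting, otherwise $H$ |
| $m<d<2m$ | $H+1$ |

There are also a row $a^*$ and a column $b^*$, with $C(a^*,b^*)=0$. Row $a^*$ has entry $mH$ in every working column. Column $b^*$ has entry $J-m$ in halting rows and $J+1$ in the other working rows. The start history consists of the rows $(p,\text{start},0)$ for $p=-m,\dots,-1$, oldest first.

Call an entry *cheap* if it is at most $U$. Since $J-m>U$, the cheap entries are the transitions, the entries equal to $1$, and $(a^*,b^*)$. A plan of cost at most $U$ uses only these.

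*B reads the configuration.* Call a history *regular at $p$* if it has one non-halting row of each phase $p-m,\dots,p-1$, in any order. Let $q$ be the state in the row of phase $p-1$, and $v$ the value in the row of phase $p-m$.

In any working column these rows have $m$ cyclically consecutive ages, exactly one of which is $0$ or $m$. The column's sum is therefore at least $(m-1)H+1$. Equality requires that age $m$ occur and that no age exceed $m$, so the column must have phase $p$. It also requires the column's state and value to be $q$ and $v$. The sum in $b^*$ is $(m-1)H+m$, which is larger. Hence $(p,q,v)$ is the unique best response.

*Legal moves follow the machine.* As long as A plays non-halting transitions, the history stays regular and in phase order. Its newest row holds the current state, and its oldest row holds the register about to be visited. The transition entries of B's column are thus exactly the available transitions.

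After a halting transition the phases are still consecutive, so every working column sums to at least $(m-1)H+1$. Column $b^*$ sums to $(m-1)H-1$, so B plays it, and A's only cheap reply is $a^*$. While $a^*$ is in the history, working columns sum to at least $mH$ and $b^*$ sums to less. The team therefore stays at $(a^*,b^*)$.

*Illegal moves never recover.* The only other cheap move at a regular history is a row of age $m$ with the value $v$. Consider the first such move. It replaces the oldest row by one with the same phase and value, and because $m\ge2$ the row of phase $p-1$ survives. So B repeats its column. After A's next move, which must be cheap, the history has two rows with cheap entries in that column.

Whenever a working column has two cheap entries in a history of working rows, its sum is at most
$$2U+(m-2)(H+1)<(m-1)H-m^2.$$
The right side is a lower bound on the sum in $b^*$, and on the sum in any working column with at most one cheap entry. So B chooses a working column with at least two cheap entries. A's cheap reply adds one such entry to that column and removes at most one. By induction, B never plays $b^*$. Every round then costs at least $1$, and the plan has infinite cost.

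This proves the correspondence for $\epsilon=0$. Payoffs are obtained by subtracting $C$ from a constant.

*Noise.* Add a balancing column that brings every row sum of $C$ to $nmH+1$. Its entries exceed $mH$, and hence all the other entries, so it is never a best response. A uniformly random column now gives every row the same expected payoff. Noise therefore multiplies every cost by $1-\epsilon$. ∎

### 3.3 Lower Bounds for Arbitrary Algorithms

Suppose that a register holds $s$ clique variables. The machine can then store $ms$ variables, but it can optimize over more. A transition sees both the value it erases and the value it writes, which accounts for $s$ further variables. A deadline accounts for up to $ms$ more, because elapsed time can record values that the registers have lost.

**Lemma 2.** *Fix $m\ge2$, $s\ge1$ and $0\le g\le ms$, and let $k=(m+1)s+g$. Given integer weights $w$ in $[0,W]$, where $W\ge1$, one can construct in time $O(n^2)$ a game with $n=\Theta(N^{s+1})$, a start history, a deadline $\ell=O(N^g)$ and an integer $K$ such that*
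$$\mathrm{OPT}_\ell=(1-\epsilon)\,(K+F(w))$$
*for every $\epsilon<1$ and every tie-breaking rule. The payoffs are nonnegative integers of size $O(nN^gW)$. If $g=0$, then $\mathrm{OPT}=\mathrm{OPT}_\ell$.*

*Proof.* Divide the variables into blocks $X_0,\dots,X_{2m}$. The first $m$ blocks contain $g$ variables in total and at most $s$ each, and may be empty. The other $m+1$ blocks contain $s$ variables each. Let $V=\{0,\dots,N-1\}^s$, so that a register holds an assignment to one block, padded with zeros. Read an assignment to $X_0,\dots,X_{m-1}$ as a base-$N$ number below $D=N^g$.

The machine works in three stages.

1. It increments the number in its registers as often as it chooses, starting from $0$ and without overflow. Let $z$ be the number reached, and $Y_0,\dots,Y_{m-1}$ the corresponding block assignments.
2. For $j=m,\dots,3m$, it overwrites register $j\bmod m$ with an arbitrary assignment $Y_j$ to the block $X_{j\bmod(2m+1)}$. At the end, the registers hold a second assignment to $X_0,\dots,X_{m-1}$, with some value $z'$.
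3. It increments this number up to $D-1$, checks that it has done so, and halts.

An increment treats the registers in order of significance and keeps the carry in the state. We make every increment take the same constant number $\kappa$ of steps. All other work, including the charging described below, follows a fixed schedule. A run therefore has length
$$\ell+\kappa(z-z')\tag{2}$$
for some $\ell=O(D)$ that is independent of the run. This $\ell$ is the deadline. Every step costs $2$, plus the following charges.

*Pair charges.* Consider two variables in blocks $X_i$ and $X_j$, with $i\le j$. If $j-i\le m$, take their values from $Y_i$ and $Y_j$. Otherwise $i<m$, and we take them from $Y_{i+2m+1}$ and $Y_j$. In both cases the two indices differ by at most $m$.

If they differ by exactly $m$, one assignment overwrites the other, and that transition charges the pair's weight. If they differ by less, both are in the registers at some point of Stage 2. The machine then cycles through the registers twice without changing them. On the first pass it copies one variable into its state, and on the second it charges the weight upon reading the other. Each pair is charged once, so the pair charges total between $0$ and $k^2W$.

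*Clock charges.* Let $P=2\kappa+k^2W+1$. The machine charges $P(D-1-z)$ after Stage 1, and $Pz'$ before Stage 3. Each amount is a sum of nonnegative terms, one per register, so each takes one pass.

The state holds a program counter of constant size, a carry, and one variable. Hence $|Q|=\Theta(N)$.

Put $K=2\ell+P(D-1)$ and $U=K+k^2W$. No transition costs more than $U$. By (2), a run costs
$$K+(k^2W+1)(z'-z)+(\text{pair charges}).$$
If $z>z'$, it misses the deadline. If $z<z'$, it costs more than $U$. If $z=z'$, we call the run *consistent*: both assignments to $X_0,\dots,X_{m-1}$ agree, and the run defines one assignment $x$ to all $k$ variables.

There is exactly one consistent run for each $x$, and it costs $K+\sum_{i<j}w_{ij}(x_i,x_j)\le U$. Lemma 1 now gives the formula for $\mathrm{OPT}_\ell$. When $g=0$, every run is consistent, so the deadline can be dropped. Finally, each entry outside the balancing column is computable in constant time. ∎

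**Theorem 2.** *Assume the Min-Weight $k$-Clique Hypothesis. Fix $m\ge2$, a rational $\epsilon\in[0,1)$, $\tau\in(0,m]$ and $\delta>0$. There is a $c$ such that, for games with integer payoffs in $[0,n^c]$ and under any tie-breaking rule:*

*(a) no algorithm computes $\mathrm{OPT}$ in time $O(n^{m+1-\delta})$;*

*(b) no algorithm computes $\mathrm{OPT}_\ell$, given $\ell\le n^\tau$, in time $O(n^{m+1+\tau-\delta})$.*

*Proof.* For (a), put $\tau=0$ in what follows. Choose an integer $s\ge3$ with $\delta s\ge2m+3$, and apply Lemma 2 with $g=\lfloor\tau s\rfloor$. Polynomially bounded weights give polynomially bounded payoffs. If $\tau>0$, the deadline is $O(N^{\tau s})$, which is at most $n^\tau$ for large $N$. If $\tau=0$, no deadline is needed.

We have $k>(m+1+\tau)s-1$, so
$$(s+1)(m+1+\tau-\delta)<k+1+(2m+1)-\delta s\le k-1.$$
The supposed algorithm thus takes time $O(N^{k-1})$. So does the construction, since $2s+2\le3s-1\le k-1$. This computes $F(w)$ faster than the hypothesis allows. ∎

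The same games apply to a leader who has separate payoffs and plays for a fixed number of rounds, as in [3]. Backward induction solves that problem in time $O(\ell n^{m+1})$.

**Corollary 1.** *Assume the same hypothesis, and fix $m\ge2$, $\tau\in(0,m]$ and $\delta>0$. In general-sum games with polynomially bounded integer payoffs and $\epsilon=0$, A's best total payoff over $\ell\le n^\tau$ rounds from a given history cannot be computed in time $O(n^{m+1+\tau-\delta})$.*

*Proof.* Keep B's payoffs from Lemma 2. Give A the payoff $-\gamma$ at transition entries, with a bonus of $U+1$ if the transition halts. Give A $0$ at $(a^*,b^*)$ and $-\ell(U+1)$ everywhere else. A's total is negative unless it completes a run within $\ell$ rounds and then plays $a^*$. The best total is therefore $U+1-K-F(w)$, and the calculation in Theorem 2 applies. ∎

### 3.4 An Unconditional Bound for Dynamic Programs

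Once the best responses are tabulated, recurrence (1) performs a fixed sequence of additions and minimizations. For algorithms of this kind, no hypothesis is needed.

Let $\epsilon=0$. A *setting* consists of a table $\beta$ that assigns a column to each history, a cell $(a^*,b^*)$, a start history and a deadline $\ell$. A real cost matrix is *compatible* with the setting if it is zero at $(a^*,b^*)$, positive elsewhere, and makes $\beta(h)$ the unique best response to every $h$.

A *pure dynamic program* for the setting is a circuit of binary $\min$ and $+$ gates whose inputs are the entries of $C$ and real constants. It must output $\mathrm{OPT}_\ell$ on every compatible matrix. It may depend arbitrarily on the setting, and it may be wrong on all other matrices. When $\mathrm{OPT}_\ell$ is finite, recurrence (1) gives one with $O(\ell n^{m+1})$ gates.

**Theorem 3.** *Fix $m\ge2$, $\tau\in(0,m]$ and $\delta>0$. For all large $n$, there is a setting with at most $n$ actions per agent and $\ell\le n^\tau$ for which every pure dynamic program has at least $n^{m+1+\tau-\delta}$ gates.*

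*Proof.* Use the construction of Lemma 2 with $W=1$, $g=\lfloor\tau s\rfloor$ and no balancing column, and call its cost matrix $C_w$. Each entry is a constant plus a possibly empty sum of weights, so $C_w$ is defined for real $w$.

*Step 1: fixing the best responses.* We add a small perturbation $E$. At an entry for a transition $(q,v,q',v')$, let it equal
$$\phi(v)+\psi(q)-\phi(v')-\psi(q'),$$
where the values of $\phi$ and $\psi$ are free parameters. Every other entry, except $(a^*,b^*)$, gets a free parameter of its own.

For any history and any two columns, the difference of their sums in $C_0+E$ is a nonconstant affine function of the parameters. This is clear if either sum includes an entry with its own parameter. Otherwise both sums consist of transition entries. The columns then have the same phase and different pairs $(q,v)$, and the terms $\phi(v)+\psi(q)$ distinguish them.

A small generic $E$ therefore makes all best responses unique. Their table $\beta$ is a valid way of breaking the ties of $C_0$, and $C_w+E$ is compatible with it for all $w$ near $0$.

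Under $\beta$ there are finitely many plans of length at most $\ell$. In $C_0$, those given by consistent runs cost $K$, and all the others cost more than $U>K$. So for small $E$ and $w$, the optimum is a consistent run. All runs begin in the same configuration and end in the same configuration, so $E$ telescopes to the same amount on each. Hence $\mathrm{OPT}_\ell$ equals $F(w)$ plus a constant for all $w$ near $0$.

*Step 2: removing constants.* Take a pure dynamic program and feed it the entries of $C_w+E$, built from $w$ with $+$ gates. Replace each $\min$ gate whose inputs differ at $w=0$ by its smaller input. This changes nothing near $0$. Then replace every constant by $0$, which subtracts from each gate its value at $w=0$. The new circuit computes $F$ near $0$. By positive homogeneity, it computes $F$ for all real $w$.

Associate with each gate a set of nonnegative integer vectors, indexed by the individual weights. An input weight gets its unit vector, a constant gets the zero vector, $\min$ takes unions, and $+$ takes all pairwise sums. Each gate computes the least inner product of $w$ with a vector in its set.

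Let $\mathcal C$ be the set of the $N^k$ indicator vectors that describe which weights an assignment uses. The output set and $\mathcal C$ define the same function, so they have the same convex hull. Since $\mathcal C$ consists of $0/1$ vectors, its members are the vertices of this hull and its only integer points. Thus the output set is $\mathcal C$.

*Step 3: counting gates.* This step is Schnorr's argument [13]. First note that
$$x+y=x'+y'\ \text{ with }x,y,x',y'\in\mathcal C\quad\text{implies}\quad x'\in\{x,y\}.\tag{3}$$
Otherwise the assignment $x'$ differs from $x$ in some variable and from $y$ in some variable. On a pair containing those variables, $x'$ uses a weight that neither $x$ nor $y$ uses.

Suppose that a circuit's output set lies in $\mathcal C$, and consider its first $\min$ gate. Its input sets are singletons $\{u\}$ and $\{v\}$. If $u=v$, the gate can be bypassed. Otherwise, treating the gate as a new input expresses the output set as a union of sets $c+i\{u,v\}$, where $i\{u,v\}$ denotes the $i$-fold sumset.

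A term with $i\ge2$ would contain three distinct vectors in arithmetic progression, contrary to (3). Two terms with $i=1$ and $c\ne c'$ would also contradict (3), through
$$(c+u)+(c'+v)=(c+v)+(c'+u).$$
So replacing the gate by one of its inputs removes at most one output vector. A circuit without $\min$ gates has a single output vector. It follows that there were at least $N^k-1$ such gates.

Finally, take $N$ as large as $n$ permits, so that $N=\Theta(n^{1/(s+1)})$. Then $\ell\le n^\tau$ for large $n$, and $k/(s+1)$ tends to $m+1+\tau$ as $s$ grows. ∎

## 4 Games with Small Payoffs

Theorem 2 uses polynomially large payoffs. With small payoffs and a unique best joint action, fast matrix multiplication can help, though only by a limited amount.

Let $\omega_m$ be the exponent of multiplying an $n^{m-1}\times n$ matrix by an $n\times n$ matrix. Thus $\omega_2=\omega$ is the usual exponent, and $\omega_m\le m-2+\omega<m+0.38$. The Strong Exponential Time Hypothesis (SETH) [8] implies that, for every $\delta>0$, satisfiability of CNF formulas on $\nu$ variables cannot be decided in time $2^{(1-\delta)\nu}$ times a polynomial in the formula size.

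**Theorem 4.** *Fix $m\ge2$ and $\delta>0$. Let $\epsilon=0$, let the payoffs be integers in $[0,R]$ with a unique maximum, and allow the algorithm to choose B's tie-breaking rule.*

*(a) A randomized algorithm computes $\mathrm{OPT}$ and $\mathrm{OPT}_\ell$ in time $R^{O(1)}n^{\omega_m+o(1)}$.*

*(b) Under SETH, $\mathrm{OPT}$ cannot be computed in time $R^{O(1)}n^{m-\delta}$.*

*(c) For $m=2$, computing $\mathrm{OPT}$ in time $R^{O(1)}n^{\omega-\delta}$ would detect $k$-cliques in time $O(N^{\omega k/3-1})$ for some $k$, contrary to the $k$-Clique Hypothesis [1].*

*Proof.* (a) Let $(a^*,b^*)$ be the best cell. Always playing $a^*$ has length at most $m$ and cost at most $mR$. So with no deadline, or with $\ell\ge m$, an optimal plan has at most $mR$ rounds of positive cost. After $m$ consecutive rounds of cost zero, the team can stay at $(a^*,b^*)$. Hence at most $m^2R$ iterations of (1) are ever needed.

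View $f_i$ as an $n^{m-1}\times n$ matrix whose columns are indexed by the newest action. One iteration consists of a $(\min,+)$ product of this matrix with $C$, followed by lookups. The table $BR$ is a table of witnesses for the $(\min,+)$ product of the matrix $\big[\sum_{i<m}C(a_i,b)\big]$ with $C^{\mathsf T}$. All finite entries are $O(R^2)$. Such products and their witnesses reduce to ordinary matrix multiplication, with overhead polynomial in $R$ and $\log n$ [16].

(b) Given a formula on $\nu$ variables, let the machine guess $\lceil\nu/m\rceil$ truth values into each register. It then makes one pass per clause, and charges $1$ if the clause is violated. Up to factors polynomial in the formula size, Lemma 1 gives $n=2^{\nu/m}$ and $R=1$, and entries can be computed on demand. The supposed algorithm would decide satisfiability in time $2^{(1-\delta/m)\nu}$, up to such a factor.

(c) Use Lemma 2 with $g=0$, $k=3s$ and no balancing column, giving edges weight $0$ and all other pairs weight $1$. Then $R$ is constant, entries can be computed on demand, and $F(w)=0$ exactly when there is a $k$-clique. For large $s$ we have $(s+1)(\omega-\delta)\le\omega s-1$. ∎

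## 5 Related Work

The model and recurrence (1) come from [15], and NP-hardness for growing memory appears in [14]. Agmon and Stone [2] study leading several teammates by graph search. Theorem 1 is a routine application of shortest-path algorithms, included to show that the lower bounds are tight.

A separate line of research concerns optimizing against a learner whose payoffs differ from one's own. Assos, Dagan and Daskalakis [4] prove hardness against fictitious play with full memory. Ahmadi, Blum, Chakarov and Dutz [3] strengthen this to hardness of approximation, even in zero-sum games. They also give an exact $O(\ell n^{m+3})$ dynamic program against memory-$m$ learners, which becomes $O(\ell n^{m+1})$ when best responses are tabulated. These hardness results do not bound the exponent at a fixed memory, as Theorem 2 and Corollary 1 do.

Our methods draw on fine-grained complexity. Backurs and Tzamos [5] used weighted cliques to give a tight conditional bound for the Viterbi algorithm. Kociumaka and Polak [11] showed that Bellman–Ford is conditionally optimal for hop-bounded shortest paths, which is the graph problem underlying the case $m=1$. Trading length against cost, so that a choice at the start of a path agrees with one at its end, is their idea.

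The cyclic arrangement of blocks in Lemma 2 follows the clique-to-cycle reduction of Lincoln, Vassilevska Williams and Williams [12]. Packing many small variables into one vertex, and reading them a few at a time, is in the spirit of Bringmann and Slusallek [6].

Those reductions are free to choose the graph. Here a graph with up to $n^{m+1}$ edges is determined by $n^2$ payoffs, which set both the costs and the teammate's behavior. Lemma 1 is what lets the reductions work under that restriction with no loss in the exponent.

Theorem 3 rests on Schnorr's bound for the clique polynomial [13] and on the connection between $(\min,+)$ and monotone arithmetic circuits developed by Jerrum and Snir [9]. Jukna and Schnitger [10] prove optimality of Bellman–Ford in a more restricted network model.

## 6 Conclusion and Future Work

For each fixed memory $m\ge2$, and under the Min-Weight $k$-Clique Hypothesis, we have determined the time exponent of optimally leading a best-response teammate with polynomially bounded payoffs. It is $m+1$ without a deadline, and $m+1+\tau$ for deadlines up to $n^\tau\le n^m$. The dynamic program of [15] attains the second exponent, and no pure dynamic program does better, regardless of any hypothesis.

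Three questions remain. For small payoffs and $m\ge3$, Theorem 4 leaves a gap between $m$ and $\omega_m$. Our games give the two agents about equally many actions, and the exponent may differ when the teammate has far fewer. Finally, our deadline requires the team to arrive. The exponent is open for common-payoff games that simply stop after $\ell$ rounds, where the leader may prefer to abandon the attempt.
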